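# The Number of Levels Needed by a Hierarchy of Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical mixing linear SVMs (HMLSVMs) replace a kernel classifier by a tree of hyperplanes that is grown through local corrections. The corrections form chains, and a piece cut off by one chain may receive a chain of its own. We ask how many such levels are needed to keep the total number of hyperplanes small. For two classes at distance $\gamma$ in $[0,1]^d$, we prove that the optimal worst-case size with $r<d$ levels is $\Theta(\gamma^{-d-2^{1-r}})$, and that it is $\Theta(\gamma^{-d})$ with $r\ge d$ levels. The lower bound holds even for accuracy 51%. A matching law holds for decision boundaries of Hölder smoothness $s\le2$. For $s>2$ the hierarchy collapses: a number of levels independent of the dimension attains the optimal rate. We determine this number to within five. It equals $\log_2\frac1{s-2}-\log_2\log_2\frac1{s-2}+O(1)$ as $s\downarrow2$. For a Gaussian kernel SVM with a regular boundary, seven levels suffice in every dimension.

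## 1 Introduction

A kernel SVM with many support vectors is expensive to evaluate, and trees of linear SVMs are a long-standing substitute [Bennett and Blue, 1998]. The HMLSVMs of [Wang *et al.*, 2015] grow such a tree by finding a misclassified group of samples and cutting it from its cell with a new hyperplane. Successive cuts from what remains of one cell form a chain. A piece that has been cut off may need a chain of its own, and so on. We call the nesting depth of these chains the number of *levels*. The stop criterion of HMLSVMs controls the number of hyperplanes but leaves the nesting free. It is therefore natural to ask how much nesting a small tree needs. The related results fall into two groups.

The first group concerns Boolean functions. The number of levels is the rank of [Ehrenfeucht and Haussler, 1989], and a tree with one level and constant leaves is a linear decision list. Lower bounds for such lists and for linear decision trees of bounded rank were proved in [Gröger and Turán, 1991; Turán and Vatan, 1997], and further bounds for lists in [Chattopadhyay *et al.*, 2019]. These bounds grow with the number of variables. They do not describe the dependence on margin or accuracy in a fixed dimension.

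The second group concerns geometric approximation. A convex body in $\mathbb R^d$ can be approximated within $\varepsilon$ by $O(\varepsilon^{-(d-1)/2})$ halfspaces [Dudley, 1974]. Separated classes in a cube can be classified by axis-parallel trees, whose size may have to be exponential in $d$ [Moshkovitz *et al.*, 2021]. The closest work is [Hanin and Sellke, 2017], where one chain of $O(\varepsilon^{-d-1})$ maxima and minima of affine functions approximates any Lipschitz function. Thus one level separates classes at distance $\gamma$ with $O(\gamma^{-d-1})$ hyperplanes, while a grid uses $d$ levels and $O(\gamma^{-d})$ hyperplanes. To our knowledge, the range between these constructions has not been studied.

We obtain three results. Firstly, the exact exponent for $r<d$ levels is $d+2^{1-r}$. Each further level halves the excess, which vanishes only at level $d$ (Theorem 3). Secondly, boundaries of smoothness $s\le2$ obey the same law in dimension $d-1$, even if every leaf carries its own linear SVM (Theorem 4). Thirdly, for every $s>2$ a bounded number of levels attains the optimal rate in all dimensions, and we determine that number up to an additive constant (Theorem 5).

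Section 2 describes the model and the basic construction. Section 3 proves that the construction is optimal. Section 4 treats smooth boundaries and kernel SVMs, and Section 5 concludes.

## 2 Description of the Hierarchy

We use the following terms and symbols.

- *Tree*: a finite binary tree whose internal nodes test $\ell(x)\ge0$ for affine functions $\ell$, possibly constant. Each leaf predicts by the sign of an affine function. It is a *constant leaf* if this function is constant.
- *Size*: the number of leaves.
- *Cell*: the convex set of points of the domain that reach a given leaf.
- *Levels*: a single leaf has zero levels. A tree has at most $r$ levels if it has a root-to-leaf path, the *spine*, such that every subtree hanging off the spine has at most $r-1$ levels.
- $\alpha(r,n)$: equal to $2^{1-r}$ for $1\le r<n$, and to $0$ for $r\ge n$.
- $V(K)$, $S(K)$: the volume and surface area of a bounded convex set $K$. Both are taken to be zero if $K$ has empty interior. We also write $V$ for the volume of other sets.
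- $c,C$: positive constants that may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the dimension, the number of levels and the smoothness.

Attaching trees with at most $r'$ levels to the leaves of a tree with at most $r$ levels gives at most $r+r'$ levels. Restricting a tree to an affine subspace adds no level. Neither does deleting a test that sends all arriving points the same way.

### 2.1 Relation to HMLSVMs

A positive child $I$ in an HMLSVM uses the classifier $f_I=\min\{\ell,f_{I_p}\}$, where $\ell$ is the new linear SVM and $I_p$ is the parent. Every point reaching $I$ has $f_{I_p}\ge0$, so there $f_I\ge0$ if and only if $\ell\ge0$. The same holds at a negative child, which uses a maximum. Hence an HMLSVM is a tree with constant leaves, and all our lower bounds apply to it.

Conversely, a tree with constant leaves takes the form of an HMLSVM after we merge sibling leaves with equal labels and reverse tests where needed. This changes predictions only on finitely many hyperplanes. Trees with general leaves are locally linear SVMs in the sense of [Wang *et al.*, 2015].

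### 2.2 Construction of the Partition

A single level is built from caps of concentric balls. The idea is that of [Hanin and Sellke, 2017]. We also record the thickness of the caps, since the later levels exploit it.

**Lemma 1.** *Let $K\subset\mathbb R^n$ be a convex set in a ball of radius $R$, and let $0<\rho\le R$. There is a one-level tree of size $O((R/\rho)^{n+1})$ such that each cell in $K$ lies in a ball of radius $\rho$ and in a slab of thickness $\rho^2/R$.*

*Proof.* Choose the origin so that $R\le\|x\|\le3R$ on $K$, and put $\tau=\rho^2/(16R)$. On each sphere of radius $R+j\tau$, $0\le j\le\lceil2R/\tau\rceil$, take a $(\rho/2)$-net of $O((R/\rho)^{n-1})$ points. Visit all net points $z$ in order of decreasing norm, and cut off the remaining points $x$ that satisfy

$$2\langle z,z-x\rangle=\|z\|^2-\|x\|^2+\|z-x\|^2\le\rho^2. \tag{1}$$

For $x\in K$, the smallest of these spheres with radius at least $\|x\|$ has a net point $z$ with $\|z-x\|\le\rho/2+\tau\le9\rho/16$. Also $\|z\|^2-\|x\|^2\le8R\tau=\rho^2/2$, so (1) holds for this $z$.

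Consequently, the first $z$ that cuts off $x$ has $\|z\|\ge\|x\|$. For that point, (1) gives $\|z-x\|^2\le2\langle z,z-x\rangle\le\rho^2$. Since $\|z\|\ge R$, both claims follow. □

A cap that is already thin enough can be treated as a set of one dimension less. Algorithm 1 applies this observation recursively.

**Algorithm 1: Partition with $r$ levels**

**Input:** A convex set $K\subset\mathbb R^n$ in a ball of radius $R$, a scale $0<h\le R$, and $r\ge1$.

1. If $r\ge n$, return a grid of mesh $h$, using one level per coordinate.
2. If $r=1$, return the tree of Lemma 1 with $\rho=h$.
3. Otherwise apply Lemma 1 with $\rho=\sqrt{Rh}$.
4. Project each nonempty cell orthogonally onto a hyperplane parallel to its slab. Run the algorithm on the projection, with dimension $n-1$, radius $\rho$, scale $h$ and $r-1$ levels.
5. Compose the resulting tests with the projection and attach them to the cell.

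**Output:** A tree with at most $r$ levels.

### 2.3 Size of the Partition

**Theorem 1.** *A convex set in a ball of radius $R$ in $\mathbb R^n$ can be partitioned into cells of diameter at most $h\le R$ by a tree with at most $r$ levels and size $O((R/h)^{n+\alpha(r,n)})$.*

*Proof.* The slabs in Step 3 have thickness $h$, so each recursive call adds at most $h$ to the diameter of a cell. Algorithm 1 therefore gives diameter at most $Ch$, and we may run it with $h/C$.

The size bound is immediate in Steps 1 and 2. For $1<r<n$, induction bounds the size by

$$C(R/h)^{(n+1)/2}\,(R/h)^{(n-1+2^{2-r})/2}=C(R/h)^{n+2^{1-r}}.\qquad\square$$

## 3 Lower Bound for the Size of the Hierarchy

We use three classical facts about a bounded convex set $P\subset\mathbb R^n$ with nonempty interior [Schneider, 2014].

- Surface area is monotone under inclusion of convex sets.
- By John's theorem, $P$ lies in a rectangular box with sides $b_1\ge\dots\ge b_n$ such that $V(P)\ge c\,b_1\cdots b_n$ and $b_1\le C\operatorname{diam}P$. We fix such a box and call the $b_i$ the *sides* of $P$.
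- Let $\nu$ be the outer unit normal, and let $A_e$ be the $(n-1)$-volume of the projection of $P$ along a unit vector $e$. Cauchy's formula states that $\int_{\partial P}|\langle\nu,e\rangle|=2A_e$.

The next lemma measures the surface area lost in one cut.

**Lemma 2.** *Let $n\ge2$, let $K\subset\mathbb R^n$ be bounded and convex, and let $H$ be a halfspace. If $P=K\cap H$ has nonempty interior and sides $b_1\ge\dots\ge b_n$, then*

$$S(K)-S(K\setminus H)\ \ge\ c\,V(P)\,\frac{b_n}{b_{n-1}^2}. \tag{2}$$

*Proof.* Let $\Delta$ be the left side and $u$ the unit normal of $H$. If $K\setminus H$ has nonempty interior, then $\Delta$ equals $S(P)$ minus twice the area of $K\cap\partial H$. Otherwise $\Delta=S(P)$. In both cases $\Delta\ge S(P)-2A_u$.

Choose a unit vector $e\perp u$ in the plane spanned by the two shortest directions of the box. We have $1-|\langle\nu,u\rangle|\ge\frac12(1-\langle\nu,u\rangle^2)\ge\frac12\langle\nu,e\rangle^2$. Cauchy's formula and the Cauchy–Schwarz inequality give

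$$\Delta\ge\int_{\partial P}\bigl(1-|\langle\nu,u\rangle|\bigr)\ge\frac12\int_{\partial P}\langle\nu,e\rangle^2\ge\frac{2A_e^2}{S(P)}.$$

Chords of $P$ parallel to $e$ have length at most $2b_{n-1}$, so $A_e\ge V(P)/(2b_{n-1})$. Comparison with the box gives $S(P)\le CV(P)/b_n$. These estimates prove (2). □

We now pass from one cut to a whole hierarchy. The induction removes one level and one dimension at a time.

**Lemma 3.** *Let $r\ge1$ and $\alpha=2^{1-r}$. Let a tree with at most $r$ levels partition a bounded convex set $K\subset\mathbb R^{r+1}$. Mark any $N$ cells of diameter at most one, and let $g$ be their total volume. Then*

$$g^2\le C\,N\,V(K)^{1-\alpha}S(K)^{\alpha}. \tag{3}$$

*Proof.* The spine defines convex sets $K=K_0\supset K_1\supset\dots\supset K_m=\emptyset$, where the last step removes the cell at the end of the spine. Each piece $P_i=K_{i-1}\setminus K_i$ is the intersection of $K_{i-1}$ with a halfspace, and it is partitioned with at most $r-1$ levels.

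Let $P_i$ contain $N_i$ marked cells of total volume $g_i$. Suppose $g_i>0$, and let $b_1\ge\dots\ge b_{r+1}$ be the sides of $P_i$. We claim that

$$g_i^2\le C\,N_i\,V(P_i)\left(\frac{b_{r+1}}{b_r^2}\right)^{\alpha}. \tag{4}$$

For $r=1$, the piece is a single marked cell. Then $b_1\le C$ and $g_i=V(P_i)\le b_1b_2\le Cb_2/b_1^2$, which proves (4).

For $r\ge2$, put $b=b_{r+1}$ and $W=b_1\cdots b_r$, and slice the box orthogonally to its shortest side. The slice of $P_i$ at position $t\in[0,b]$ has $r$-volume at most $W$ and surface area at most $2rW/b_r$. Suppose it meets $N(t)$ marked cells, in total $r$-volume $g(t)$. The induction hypothesis has exponent $2\alpha\le1$ and yields

$$g(t)^2\le C\,N(t)\,W\,b_r^{-2\alpha}.$$

A marked cell meets the slices over an interval of length at most $\min\{1,b\}\le b^\alpha$. Hence $\int N(t)\,dt\le N_ib^\alpha$, and

$$g_i^2\le b\int_0^b g(t)^2\,dt\le C\,N_i\,(Wb)\,b^\alpha b_r^{-2\alpha}.$$

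Since $Wb\le CV(P_i)$, this proves (4).

Put $\Delta_i=S(K_{i-1})-S(K_i)\ge0$. By (2) and (4),

$$g_i\le C\,N_i^{1/2}\,V(P_i)^{(1-\alpha)/2}\,\Delta_i^{\alpha/2}.$$

The three exponents sum to one. Moreover $\sum N_i=N$, $\sum V(P_i)=V(K)$ and $\sum\Delta_i=S(K)$. Hölder's inequality now gives (3). □

**Theorem 2.** *Let a tree with at most $r$ levels partition $[0,1]^n$. If $N$ cells of diameter at most $h$ have total volume $\theta$, then*

$$N\ge c\,\theta^2\,h^{-n-\alpha(r,n)}.$$

*Proof.* For $r\ge n$, use the fact that each such cell has volume at most $h^n$.

For $r<n$, put $\alpha=2^{1-r}$ and rescale the cube to side $R=1/h$. Apply Lemma 3 to the slices $[0,R]^{r+1}\times\{y\}$, where $y\in[0,R]^{n-r-1}$. With notation as above, $g(y)^2\le CN(y)R^{r+1-\alpha}$. Each cell meets the slices over a set of $y$ of measure at most one, so $\int N(y)\,dy\le N$. Therefore

$$(\theta R^n)^2\le R^{n-r-1}\int g(y)^2\,dy\le CNR^{n-\alpha}.$$

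When $n=r+1$ there is a single slice and no integration. □

A classifier need not have small cells. To apply Theorem 2, we construct two classes that are nearly balanced on every long convex set, however thin it is.

**Lemma 4.** *For $0<\eta\le1/4$ there is $\Lambda=\Lambda(n,\eta)$ with the following property. For $0<\gamma\le1/\Lambda$ there are sets $X_+,X_-\subset[0,1]^n$ at distance at least $\gamma$, of total volume at least $1/4$, such that*

$$\bigl|V(X_+\cap P\cap H)-V(X_-\cap P\cap H)\bigr|\le\eta\,V(P)$$

*for every convex $P\subset[0,1]^n$ of diameter at least $\Lambda\gamma$ and every halfspace $H$.*

*Proof.* Let $\chi$ have period one and equal $1$ on $[0,\frac14]$, $-1$ on $[\frac12,\frac34]$, and $0$ elsewhere in $[0,1)$. The function $\varphi(x)=\operatorname{dist}(x,\mathbb Z^n)^2$ is $\sqrt n$-Lipschitz. For a constant $M$ chosen below, put $\Lambda=4M\sqrt n$, $h=\Lambda\gamma$ and

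$$X_\pm=\{x\in[0,1]^n:\chi(M\varphi(x/h))=\pm1\}.$$

These sets are at distance at least $\gamma$.

Let $\omega$ be either $\chi$ or $|\chi|-\frac12$. It has mean zero, so its integral over any interval has absolute value at most one. For every interval $J$ and real $b$,

$$\Bigl|\int_J\omega(Mt^2+b)\,dt\Bigr|\le3/\sqrt M.$$

Indeed, the part $|t|\le M^{-1/2}$ contributes at most $2/\sqrt M$. On each remaining side, substitute $v=Mt^2$ and apply the second mean value theorem to the decreasing weight $1/(2\sqrt{Mv})\le1/(2\sqrt M)$.

A segment of length $\lambda$ splits into at most $n(\lambda+2)$ pieces on which $\varphi$ has the form $(t-a)^2+b$ in arc length. After rescaling, the integral of $\omega(M\varphi(x/h))$ over any segment of length $\lambda$ is at most $3n(\lambda+2h)/\sqrt M$ in absolute value.

Let $\operatorname{diam}P\ge h$, and let $e$ be the direction of a diameter. The length of the chords parallel to $e$ is a concave function on the projection, so $V(P)\ge hA_e/n$. Integration over the chords of $P\cap H$ gives

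$$\Bigl|\int_{P\cap H}\omega(M\varphi(x/h))\,dx\Bigr|\le\frac{3n\,(V(P)+2hA_e)}{\sqrt M}\le\frac{3n(1+2n)}{\sqrt M}\,V(P).$$

Choose $M$ so that the last coefficient is at most $\eta$. The case $\omega=\chi$ is the required inequality. The other case, applied to the whole cube, gives $V(X_+\cup X_-)\ge\frac12-\eta\ge\frac14$. □

**Theorem 3.** *Let $d,r\ge1$ and $0<\beta<1/2$, and let $\gamma>0$ be sufficiently small.*

*(a) Any two subsets of $[0,1]^d$ at distance at least $\gamma$ are separated by a tree with constant leaves, at most $r$ levels and size $O(\gamma^{-d-\alpha(r,d)})$.*

*(b) There are two such subsets for which every tree with at most $r$ levels and accuracy at least $\frac12+\beta$, under the uniform distribution on their union, has size at least $c_\beta\gamma^{-d-\alpha(r,d)}$.*

*Proof.* For (a), apply Theorem 1 with $h=\gamma/2$. No cell meets both classes.

For (b), use Lemma 4 with $\eta=\beta/8$. Within $X_+\cup X_-$, the correctly classified volume exceeds the misclassified volume by at least $\beta/2$. The classifier at a leaf divides its cell $P$ by one hyperplane. Hence a cell of diameter at least $\Lambda\gamma$ contributes at most $2\eta V(P)$ to this excess, and all such cells together contribute at most $\beta/4$. The smaller cells therefore have total volume at least $\beta/4$, and Theorem 2 applies. □

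In four dimensions, for example, the exponents for one, two, three and four levels are $5$, $9/2$, $17/4$ and $4$. They do not improve if the leaves carry linear SVMs, or if the tree may misclassify 49% of the data. The proof of (b) is also unchanged if the two labels are exchanged.

## 4 Comparison with Kernel SVMs

Kernel SVMs produce smooth boundaries, so we now ask whether smoothness reduces the need for levels. We use the boundary fragment model [Korostelev and Tsybakov, 1993].

Put $n=d-1\ge1$. For $s>0$ and $j=\lceil s\rceil-1$, let $\mathfrak F^s$ consist of the functions $f:\mathbb R^n\to\mathbb R$ whose partial derivatives of order at most $j$ are bounded by one, and whose partial derivatives of order $j$ are $(s-j)$-Hölder with constant one. A point $(x,t)\in[0,1]^n\times[-1,1]$ has label $\operatorname{sign}(t-f(x))$. Let $L_r(s,\varepsilon)$ be the least $L$ such that every $f\in\mathfrak F^s$ admits a tree with at most $r$ levels, size at most $L$ and misclassified volume at most $\varepsilon$.

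### 4.1 Smoothness at Most Two

**Theorem 4.** *For every $s>0$ and $r\ge1$, and all sufficiently small $\varepsilon$,*

$$L_r(s,\varepsilon)\ge c\,\max\bigl\{\varepsilon^{-(n+\alpha(r,n))/s},\ \varepsilon^{-n/2}\bigr\}. \tag{5}$$

*The second bound holds with a constant independent of $r$. For $s\le2$,*

$$L_r(s,\varepsilon)=\Theta\bigl(\varepsilon^{-(n+\alpha(r,n))/s}\bigr).$$

*Proof.* For $s\le2$, partition $[0,1]^n$ by Theorem 1 with $h=c\varepsilon^{1/s}$. On each cell, $f$ is within $\varepsilon$ of an affine function $\ell$. Predicting by $t-\ell(x)$ proves the upper bound.

For the first lower bound, take $X_\pm\subset[0,1]^n$ from the proof of Theorem 3(b), with $\beta=1/4$. Consider the function equal to $1$ within distance $\gamma/2$ of $X_+$ and to $-1$ elsewhere. Mollifying it at radius $\gamma/4$ gives a smooth function $u$ that equals $\pm1$ on $X_\pm$, with derivatives of order $i$ bounded by $C_i\gamma^{-i}$. Thus $f=au\in\mathfrak F^s$ for $a=c\gamma^s$.

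On every horizontal slice with $|t|<a$, the sets $X_\pm$ have labels $\mp1$. By Theorem 3(b), a tree with at most $r$ levels and size below $c\gamma^{-n-\alpha(r,n)}$ misclassifies $n$-volume at least $1/16$ on each such slice. Its total error is at least $a/8$. Now choose $\gamma$ so that $a=16\varepsilon$.

For the second lower bound, take $f\in\mathfrak F^s$ equal to $a\|x\|^2$ on the cube, where $a>0$ is now a small constant. Put $\phi(x,t)=f(x)-t$, which is convex, and let $Y=\{0<\phi\le\eta\}$, which has volume $\eta$. A tree of size $L$ has at most $2L$ convex pieces of constant prediction. Let $E$ be its error set and $P$ one such piece. There are three possibilities.

- If $P$ is predicted positive, then $P\cap Y\subset E$.
- Suppose $P$ is predicted negative and contains a point $z$ with $\phi(z)<-\eta$. Then $w\mapsto(w+z)/2$ maps $P\cap Y$ into $P\cap E$, so $V(P\cap Y)\le2^dV(P\cap E)$.
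- Otherwise $\phi\ge-\eta$ on $P$. Evaluating $\phi$ at the midpoint of two points $(x,t),(x',t')\in P\cap Y$ gives $a\|x-x'\|^2\le8\eta$. Hence $V(P\cap Y)\le C\eta^{1+n/2}$.

Summation gives $\eta\le2^d\varepsilon+CL\eta^{1+n/2}$. Take $\eta=2^{d+1}\varepsilon$. □

For $s\le2$, the optimal rate therefore requires exactly $d-1$ levels.

### 4.2 Smoothness Above Two

By (5), further smoothness cannot improve the worst-case rate $\varepsilon^{-n/2}$. It does change the number of levels needed to attain it. For $s>2$, let $r^*(s)$ be the least $r$ such that $L_r(s,\varepsilon)=O(\varepsilon^{-n/2})$ in every dimension $n$.

**Theorem 5.** *Let $s>2$, and let $r_0$ be the least positive integer with $(r_0+1)\,2^{r_0}(s-2)\ge4$. Then*

$$r_0\le r^*(s)\le r_0+5.$$

*In particular, $r^*(s)\le6$ for $s\ge3$, and*

$$r^*(s)=\log_2\frac1{s-2}-\log_2\log_2\frac1{s-2}+O(1)\qquad\text{as }s\downarrow2.$$

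The construction distinguishes two kinds of region. Where $f$ is convex or concave in all but a few directions, we spend one level on each exceptional direction. Elsewhere, $f$ is locally close to a difference of two convex functions, each nearly flat in many directions, and one chain compares them cheaply. That chain sweeps a common threshold, a device also used for min-plus threshold functions in Boolean complexity [DiCicco *et al.*, 2025].

**Lemma 5.** *Let $s=2+\sigma$ with $0<\sigma\le1$. Let the integers $k\ge2$ and $q\ge1$ satisfy*

$$\frac{k\sigma}8\ge\frac{3\sigma}{2s}+\frac{2^{1-q}}4. \tag{6}$$

*For $f\in\mathfrak F^s$ and $0<\varepsilon<1$, there is a tree with constant leaves, at most $\max\{k+1,q+2\}$ levels and size $O(\varepsilon^{-n/2})$ that is correct whenever $x\in[0,1]^n$ and $|t-f(x)|>C\varepsilon$. The same holds for any fixed multiple of $\mathfrak F^s$, with different constants.*

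*Proof.* We use three scales,

$$h=\varepsilon^{1/2}\ \le\ \delta=\varepsilon^{1/s}\ \le\ \rho=\varepsilon^{1/4}.$$

At the first level, apply Lemma 1 to $[0,1]^n$ with $R=\sqrt n$. This gives $O(\rho^{-n-1})$ cells, each in a ball of radius $\rho$ and a slab of thickness $h$. Put $B=(\rho/h)^{n-1}$. Since $\rho^{-n-1}B=\varepsilon^{-n/2}$, it suffices to use $O(B)$ leaves above each nonempty cell $P$.

Fix $x_0\in P$ and put $Q_0=\nabla^2f(x_0)$. For a suitable constant $C_0\ge1$, the number $\mu=C_0\rho^\sigma$ bounds the operator norm of $\nabla^2f-Q_0$ on $P$.

*Case 1: fewer than $k$ eigenvalues of $Q_0$ are at most $\mu$.*

Let $\Pi$ be the orthogonal projection onto the span of the corresponding eigenvectors. Cut $P$ by a grid of mesh $h$ in these directions, using at most $k-1$ levels. Delete redundant tests, so that all subcells are nonempty.

The cell $P$ is covered by $O(B)$ balls of radius $h$, and each ball meets $O(1)$ subcells. Thus there are $O(B)$ intersecting pairs of a ball and a subcell.

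On a subcell $P'$, choose a point $x_1$ and set

$$\tilde f(x)=f(x)+C_1\|\Pi(x-x_1)\|^2.$$

For a large enough constant $C_1$, we have $\nabla^2\tilde f\succeq Q_0+2C_1\Pi-\mu I\succeq0$ on $P'$. Hence $\tilde f$ is convex there, and $|\tilde f-f|\le Ch^2=C\varepsilon$.

Choose one point of $P'$ in every covering ball that meets it, and let $\ell_1,\ell_2,\dots$ be the tangent affine functions of $\tilde f$ at these points. Convexity and the bounded Hessian give $0\le\tilde f-\max_i\ell_i\le C\varepsilon$ on $P'$. One more level predicts $-1$ as soon as some $\ell_i(x)$ exceeds $t$, and predicts $+1$ if none does.

This case uses $O(B)$ leaves above $P$ and at most $k+1$ levels in all. If instead fewer than $k$ eigenvalues are at least $-\mu$, apply the same construction to $-f$ and $-t$ and reverse the labels.

*Case 2: at least $k$ eigenvalues of $Q_0$ are at most $\mu$, and at least $k$ are at least $-\mu$.*

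Here $n\ge k\ge2$. Project $P$ onto a hyperplane parallel to its slab, and apply Theorem 1 with $q$ levels and scale $\delta$. With $a=2^{1-q}$, this gives $O((\rho/\delta)^{n-1+a})$ subcells, each of diameter at most $\delta+h\le2\delta$.

Fix a nonempty subcell $P'$ and a point $x_1\in P'$. Split $\nabla^2f(x_1)=Q_+-Q_-$ into its positive and negative parts, and put $v_\pm(x)=Q_\pm^{1/2}(x-x_1)$. Since $\delta^s=\varepsilon$, Taylor's theorem gives an affine $\ell$ such that, on $P'$,

$$f(x)=\ell(x)+\tfrac12\|v_+(x)\|^2-\tfrac12\|v_-(x)\|^2+O(\varepsilon). \tag{7}$$

By Weyl's eigenvalue inequality, each of $Q_+$ and $Q_-$ has at least $k$ eigenvalues in $[0,2\mu]$. Therefore $v_\pm(P')$ lies in a box with $k$ sides $O(\delta\sqrt\mu)$ and $n-k$ sides $O(\delta)$. Note that $\delta\sqrt\mu\ge\delta^{1+\sigma/2}=h$. So this box has an $h$-net $Y_\pm$ with at most

$$m=C(\delta/h)^n\mu^{k/2}$$

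points. Define

$$G_\pm(x)=\max_{y\in Y_\pm}\Bigl(\langle y,v_\pm(x)\rangle-\tfrac12\|y\|^2\Bigr).$$

Then $0\le\frac12\|v_\pm\|^2-G_\pm=\frac12\operatorname{dist}(v_\pm,Y_\pm)^2\le\varepsilon$ on $P'$.

Put $U=t-\ell(x)+G_-(x)$ and $W=G_+(x)$. Each is a maximum of at most $m$ affine functions of $(x,t)$. By (7), $t-f(x)=U-W+O(\varepsilon)$. Also $-\varepsilon\le W\le C\delta^2$.

Let $\theta$ run downwards through the multiples of $\varepsilon$, from the first one above $C\delta^2$ to $-\varepsilon$. At each value do the following.

1. Test the affine functions of $U$ in turn. If one is at least $\theta$, predict $+1$ and stop.
2. Test the affine functions of $W$ in turn. If one is at least $\theta$, predict $-1$ and stop.

These tests form a single chain, which stops by $\theta=-\varepsilon$. A positive prediction implies $U\ge\theta>W-\varepsilon$. A negative prediction implies $W\ge\theta>U$. Hence the chain is correct whenever $|t-f(x)|>C\varepsilon$. Its size is $O(m\delta^2/\varepsilon)=O(m(\delta/h)^2)$.

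The number of leaves above $P$ is therefore at most

$$C(\rho/\delta)^{n-1+a}(\delta/h)^{n+2}\mu^{k/2}=CB\,(\rho/\delta)^a(\delta/h)^3\mu^{k/2}\le CB\,\varepsilon^{\kappa},$$

where

$$\kappa=\frac{k\sigma}8-\frac{3\sigma}{2s}-a\Bigl(\frac1s-\frac14\Bigr).$$

Since $s>2$, condition (6) gives $\kappa\ge0$. This case uses $O(B)$ leaves above $P$ and at most $q+2$ levels in all.

A different bound on the Hölder norm of $f$ affects only the constants. □

*Proof of Theorem 5.* Suppose that $r$ levels suffice in every dimension. Taking $n=r+1$ in (5) gives $(r+1+2^{1-r})/s\le(r+1)/2$. This is equivalent to $(r+1)2^r(s-2)\ge4$, so $r\ge r_0$.

For the upper bound we may assume $s\le3$. Indeed, for larger $s$ we still have $r_0=1$, and $\mathfrak F^s$ lies in a multiple of $\mathfrak F^3$.

Put $\sigma=s-2$, $k=r_0+4$ and $q=r_0+3$. The definition of $r_0$ gives $2^{1-q}\le(r_0+1)\sigma/16$. Thus (6) follows from

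$$\frac{r_0+4}8-\frac{r_0+1}{64}\ge\frac3{2s}.$$

This inequality holds in each of the three possible cases.

- If $r_0=1$, then $s=3$, and $19/32\ge1/2$.
- If $r_0=2$, then $s\ge7/3$, and $45/64\ge9/14$.
- If $r_0\ge3$, the left side is at least $13/16$ and the right side is below $3/4$.

Lemma 5, applied with $\varepsilon/C$, now gives $r^*(s)\le r_0+5$. The asymptotic formula follows by taking logarithms in the definition of $r_0$. □

### 4.3 Boundaries of Kernel SVMs

**Corollary 1.** *Let $d\ge2$, and let $F:\mathbb R^d\to\mathbb R$ be smooth, for example the decision function of a Gaussian or polynomial kernel SVM. Suppose that $\nabla F\ne0$ at every zero of $F$ in $[0,1]^d$. Then there is a tree with constant leaves, at most seven levels and size at most $C_F\,\varepsilon^{-(d-1)/2}$ that agrees with $\operatorname{sign}F$ at every point of the cube where $|F|>\varepsilon$, for each $0<\varepsilon<1$.*

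*Proof.* By the implicit function theorem and compactness, the cube is covered by finitely many open boxes of two kinds. On the first kind, $F$ has constant sign. On the second, $F=u\cdot(t-f(x))$ after a permutation of coordinates, where $u$ is bounded and has constant sign, and $f$ is smooth. We may choose the boxes small enough that each $f$ extends to a smooth function of compact support.

Lemma 1, with a sufficiently small constant $\rho$, uses one level to cut the cube into $O_F(1)$ cells, each inside one box. Give the cells of the first kind their constant label. On the others, apply Lemma 5 with $s=3$, $k=5$, $q=4$ and accuracy $\varepsilon/C_F$. This adds at most six levels. □

## 5 Conclusions

We determined how the size of a hierarchy of linear SVMs depends on its number of levels. For separated classes, and for boundaries of smoothness at most two, each added level halves the excess in the exponent, and the optimal size needs a number of levels that grows with the dimension. For smoother boundaries a bounded number suffices, and we located it to within five.

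These results concern what the trees can represent. Their constants depend on the dimension, and they do not show that the greedy training of HMLSVMs finds an optimal tree. The exact value of $r^*(s)$ remains open, as does the least number of levels that can replace seven in Corollary 1.
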